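\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Price of a Moving Target:\\
Revenue Loss and Description Length in Convex Environments}
\author{Claude}
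\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts prices to a buyer whose value moves, and sees only which offers are accepted. The optimal revenue loss against the first-best benchmark is known for a few particular models of motion. We determine it, up to logarithmic factors, for every \emph{convex} model with values in $[0,1]$ bounded away from zero, whether adversarial or stochastic. The answer is a description length $\Gamma$: the average loss of a seller who can buy advice about the whole future at unit price per nat. The optimal average loss lies between $\Omega(\Gamma/\ln(e/\Gamma))$ and $O(\Gamma\ln(e/\Gamma))$, for every horizon $T$. Moreover, given any $J$ such models, a single seller is optimal for each of them up to logarithmic factors and an additive $O(\sqrt{\ln J/T})$. As an application we obtain a spectral formula, tight up to logarithmic factors, for values driven by a known stationary Gaussian process. Without convexity the characterization fails by a polynomial factor. The results are information-theoretic, and we make no claim about running time.
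\end{abstract}

\section{Introduction}

Consider a seller who offers one item per step at a price of her choice, to a buyer whose value changes over time. She learns one bit per step, and her two possible errors have very different costs. A price that is slightly too high forfeits the sale. A price that is too low costs only the difference, but the feedback gives no sign that anything was lost.

Paes Leme, Sivan, Teng and Worah~\cite{PSTW21} asked how close such a seller can come to the sum of the buyer's values. They showed that the average loss is about $\eps^{1/2}$ if an adversary moves the value by at most $\eps$ per step, and about $\eps^{2/3}$ if the moves form a martingale. They also showed that the seller does not need to know $\eps$. These results raise two general questions. Which property of a law of motion determines the cost of pricing against it? And does the seller need to know the law at all?

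We answer both questions for models of motion that are \emph{convex}, meaning essentially that the average of two independent plausible value sequences is plausible. For such models, with values bounded away from zero, the optimal loss equals up to logarithmic factors the cost of \emph{describing} a good price sequence in hindsight. Thus an adaptive game with one-sided feedback reduces to a compression problem that involves no feedback and does not even depend on the order of the steps. Furthermore, not knowing which of $J$ convex models is correct adds only $O(\sqrt{\ln J/T})$ to our upper bound.

\paragraph{Motivation}
A speed limit is only one of many things a seller may know about a buyer. The advertisers that motivate~\cite{PSTW21} set their bids with pacing controllers, so their values may approximately obey a linear recurrence. Values may also be seasonal, monotone, mean-reverting, or close to an unknown blend of given forecasts. Once its parameters are fixed, each of these assumptions is naturally expressed by convex constraints, and so is any combination of them. In such models the relevant information about today's value may lie far in the past, so it is wasteful to relocate the value from scratch every few steps.

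We define the model in Section~\ref{sec:setting} and summarize the results and proofs in Section~\ref{sec:results}.

\paragraph{Related Work}
For a fixed value, Kleinberg and Leighton~\cite{KL03} showed that the optimal total loss is $\Theta(\log\log T)$. After~\cite{PSTW21}, the closest work is that of Feng and Rezaeimoghadam~\cite{FR26}. They obtain total loss $O((\sqrt{TV}+1)\log T)$ under a known total variation budget $V$, and extend this to drifting linear valuations. Their algorithms, unlike ours, are deterministic and handle features revealed online, but they are specific to that model of motion. Non-stationary pricing with stochastic demand, where the benchmark is the optimal expected revenue, is studied in~\cite{KZ17,JZ26}. Cosson et al.~\cite{CFG26} use posterior-based algorithms to get tight bounds for contextual search with a fixed target and symmetric loss.

For general hypothesis classes, Liu, Paes Leme and Schneider~\cite{LPS21} bound the symmetric loss in terms of covering dimension, and show that no such bound is possible for the pricing loss. The same difficulty is familiar from apple tasting~\cite{HLL00,RSRT24}, where one-sided feedback can force $\sqrt T$ mistakes on very simple classes. Our results show that for a moving target, convexity removes it.

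Entropy characterizations of minimax risk are classical in statistics~\cite{YB99}. Our $\Gamma$ is a rate-distortion quantity~\cite{CT06}, close to the index of resolvability of Barron and Cover~\cite{BC91}. We borrow the idea of charging loss to information gain from Russo and Van Roy~\cite{RV16}, and the passage from Bayesian to worst-case bounds from Bubeck, Dekel, Koren and Peres~\cite{BDKP15}; see also~\cite{LS19}. Those analyses typically give the square root of the entropy per step. The new ingredient here, which removes the square root, is to measure information about the average of many independent buyers.

\section{Setting}\label{sec:setting}

\paragraph{General setting.}
At each step $t\in[T]$ the buyer has a value $v_t\in[0,1]$, the seller posts $p_t\in[0,1]$, and the seller observes $\sigma_t=\one\{p_t\le v_t\}$. A \emph{seller} computes $p_t$ from a private random seed and $\sigma_1,\dots,\sigma_{t-1}$. A \emph{buyer} computes $v_t$ from an independent seed and $p_1,\dots,p_{t-1}$, and so may be adaptive. All maps are measurable.

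An \emph{environment} $\env$ is a nonempty set of probability laws on $[0,1]^T$. A buyer \emph{belongs to} $\env$ if, against every deterministic seller, the law of $v=(v_1,\dots,v_T)$ lies in $\env$. This includes the oblivious buyers that draw $v$ from some $\mu\in\env$. We call $\env$ \emph{convex} if
\begin{enumerate}
\item it is closed under finite mixtures, and
\item whenever $v,v'$ are independent with the same law in $\env$, the law of $(v+v')/2$ is in $\env$.
\end{enumerate}
We identify a closed set $K\subseteq[0,1]^T$ with the \emph{adversarial} environment of all laws supported on $K$. It is convex if $K$ is. The \emph{stochastic} environment of all martingales with $|v_{t+1}-v_t|\le\eps_t$ is convex too. So both the adversarial and the martingale models of~\cite{PSTW21} are covered.

\paragraph{Loss metrics.}
The \emph{revenue loss} of a step is $\ell_R(p,v)=v-p\one\{p\le v\}$. We want to determine
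\[
\Loss(\env)=\inf_{\text{sellers}}\ \sup_{\text{buyers in }\env}\ \E\Big[\frac1T\sum_{t=1}^T\ell_R(p_t,v_t)\Big].
\]
In proofs we use the \emph{capped loss}, defined for all real $p,v$ by
\[
\ell(p,v)=\begin{cases}1&\text{if }p>v,\\ \min(1,v-p)&\text{if }p\le v.\end{cases}
\]
For $p,v\in[0,1]$ we have $\ell_R\le\ell$. If $v\ge v_{\min}>0$ we also have $\ell\le\ell_R/v_{\min}$. For sequences we write $L(u,v)=\sum_t\ell(u_t,v_t)$.

\paragraph{Description length.}
For a probability law $\pi$ on price sequences $u\in\R^T$, let
\[
c_\pi(v)=-\ln\E_{u\sim\pi}\,e^{-L(u,v)},
\qquad\qquad
\Gamma(\env)=\frac1T\,\inf_\pi\ \sup_{\mu\in\env}\ \E_{v\sim\mu}\,c_\pi(v)\ \in[0,1].
\]
By the Gibbs variational principle,
\begin{equation}\label{eq:gibbs}
c_\pi(v)=\min_Q\big\{\KL(Q\|\pi)+\E_{u\sim Q}L(u,v)\big\},
\end{equation}
and the minimum is attained at $Q(du)\propto e^{-L(u,v)}\pi(du)$. One may picture an adviser who sees all of $v$ and recommends prices, at a fee of one unit of revenue per nat of advice. In particular, if $\pi$ is uniform on a list of $N$ price sequences, then
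\begin{equation}\label{eq:list}
c_\pi(v)\le\ln N+\min_{u\text{ in the list}}L(u,v).
\end{equation}

We write $\psi(x)=x\ln(e/x)$ for $x\in(0,1]$, with $\psi(0)=0$ and $\psi(x)=1$ for $x>1$. This function is continuous, nondecreasing and concave, so $\psi(ax)\le a\psi(x)$ for $a\ge1$. Expressions such as $x/\ln(e/x)$ are also read as $0$ at $x=0$. The letters $c,C$ denote positive absolute constants. We use $H$ for entropy, $I$ for mutual information, and $\kl$ for the divergence between Bernoulli laws.

\section{Our Results and Techniques}\label{sec:results}

\paragraph{Our results}
Our main result (Theorem~\ref{thm:known}) is that every convex environment with values in $[v_{\min},1]$ satisfies
\[
c\,v_{\min}\frac{\Gamma}{\ln(e/\Gamma)}\ \le\ \Loss(\env)\ \le\ C\,\Gamma\ln(e/\Gamma),
\qquad \Gamma=\Gamma(\env).
\]
There is no additive error, and the constants do not depend on $T$ or on $\env$. The upper bound also holds when $v_{\min}=0$.

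Second, for any $J\ge2$ convex environments, one seller has loss $O(\psi(\Gamma(\env_i))+\sqrt{\ln J/T})$ in $\env_i$, for all $i$ at once (Theorem~\ref{thm:unknown}). The environments need not be nested or related. For values bounded away from zero, this seller nearly matches one who is told $i$. The list may be long enough to discretize an unknown law of motion, such as the coefficients of a linear controller (Corollary~\ref{cor:controller}).

Third, suppose that the value is a smooth increasing function, bounded away from zero, of a known stationary Gaussian process. We express the optimal loss, up to logarithmic factors, through the eigenvalues of the covariance matrix (Theorem~\ref{thm:gauss}). Roughly, the seller tracks a set of frequencies and pays its measure, and she pays the standard deviation of what is left.

Finally, we show that these statements have real limits. A non-convex environment can have loss as large as $\sqrt\Gamma$, and the term $\sqrt{\ln J/T}$ is necessary, both up to logarithmic factors (Theorem~\ref{thm:nonconvex}). Our upper bound gives covering-number guarantees for convex classes of valuations when item features are announced in advance (Corollary~\ref{cor:features}), but these guarantees are false for features revealed adversarially online (Appendix~\ref{app:features}).

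\paragraph{Our techniques}
\emph{Step 1: a good seller is a short description (Section~\ref{sec:warmup}).}
A seller with small loss is rarely rejected, and her prices are determined by her seed and the times of the rejections. This gives the lower bound, without convexity.

\emph{Step 2: pricing a crowd (Section~\ref{sec:bayes}).}
For the upper bound we first give the seller a prior. The hard case is a hidden rise: with small probability $\alpha$, the value exceeds its posterior median by $\Delta$. Ignoring this costs $\alpha\Delta$ per step. Testing for it costs a sale and yields only about $\alpha$ nats, which is too little to pay for the test.

Now imagine $1/\alpha$ independent buyers, all tested at the same moment. With constant probability one of them has risen, and this moves their \emph{average} by about $\alpha\Delta$. So any description of the average either errs by about $\alpha\Delta$, or the test reveals a constant amount of information about it. By convexity the average is itself a legal value sequence, and so it has a short description. The seller can therefore afford to test with probability $\alpha\Delta$, which equals the loss at stake. The crowd exists only in the analysis.

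\emph{Step 3: removing the prior (Section~\ref{sec:minimax}).}
We discretize and apply the minimax theorem. The resulting seller is randomized and is not given by an efficient procedure.

\paragraph{Comment on the exponents $1/2$ and $2/3$.}
The rates of~\cite{PSTW21} are easily read off from $\Gamma$. Cut time into blocks of length $m$, where $2\le m\le T$. In each block, recommend the minimum value rounded down to a multiple of $1/m$. The advice costs $O(\ln m/m)$ per step, and the loss per step is at most $1/m$ plus the range of the block. With changing rate $\eps$, this range is at most $m\eps$ for an adversary, and has expectation $O(\eps\sqrt m)$ for a martingale. Balancing the terms gives $\eps^{1/2}$ and $\eps^{2/3}$ up to logarithmic factors, for large $T$.

\section{Warmup: Buyer's Environment is Arbitrary}\label{sec:warmup}

We start with the direction that holds in every environment.

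\begin{theorem}\label{thm:lower}
If all laws in $\env$ are supported on $[v_{\min},1]^T$ with $v_{\min}>0$, then $\Gamma(\env)\le3\psi(\Loss(\env)/v_{\min})$.
\end{theorem}

\begin{proof}
We may assume that $\Loss(\env)/v_{\min}<1$. Take any $x$ with $\Loss(\env)/v_{\min}<x\le1$. Some seller has expected average capped loss at most $x$ against every $\mu\in\env$. Put $q=x/(1+x)$. Let $\pi$ be the law of her prices when she is fed independent artificial signals, each a rejection with probability $q$.

Fix $v$ and her seed, and let $p$ be the prices she posts against $v$. She is rejected at most $L(p,v)$ times. So the artificial signals coincide with the true ones with probability at least $q^{L(p,v)}(1-q)^T$, and in that case she posts $p$. Averaging over the seed and using Jensen's inequality,
\[
c_\pi(v)\le-\ln\E\big[(q/e)^{L(p,v)}(1-q)^T\big]\le\big(1+\ln\tfrac1q\big)\,\E L(p,v)+T\ln(1+x).
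\]
Hence $\Gamma(\env)\le x(2+\ln(1+1/x))\le3\psi(x)$. Now let $x$ decrease to $\Loss(\env)/v_{\min}$.
\end{proof}

The converse fails in general. The next example is the usual apple tasting obstruction (compare~\cite{HLL00,LPS21,RSRT24}), written for a moving target.

\begin{theorem}\label{thm:nonconvex}
Let $k\ge1$ and $n\ge2$ be integers, and let $T=kn^2$. There is a set $K$ of $J=n^k$ sequences in $\{1/2,1\}^T$ with $\Loss(K)\ge1/(8n)$, although $\Gamma(K)\le\ln J/T=\ln n/n^2$.
\end{theorem}

\begin{proof}
Cut time into $k$ groups, and each group into $n$ blocks of $n$ steps. In each group, one block has value $1$ and the others have value $1/2$. The bound on $\Gamma$ follows from~\eqref{eq:list}.

Choose the high blocks independently and uniformly. Fix a deterministic seller and the history before some group. Let $A$ be the set of blocks in which she would post a price above $1/2$ if the whole group had value $1/2$. If the high block is outside $A$, she loses at least $n/2$ in it. If it is the $j$th block of $A$, she has already lost at least $(j-1)/2$ through rejections. Her expected loss in the group is therefore at least $\frac1n\sum_{j=1}^n\frac{j-1}2\ge n/8$.
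\end{proof}

Each single sequence is a convex environment with $\Gamma=0$. So for these $J$ and $T$, the example also shows that the term $\sqrt{\ln J/T}$ in Theorem~\ref{thm:unknown} cannot be improved by more than a factor $O(\sqrt{\ln T})$.

\section{Buyer is Drawn from a Known Prior}\label{sec:bayes}

In this section values and prices may be any real numbers, and we use the capped loss. There are $J\ge1$ known buyers $B_1,\dots,B_J$. The seller faces $B_\theta$, where the hidden index $\theta\in[J]$ has a known law.

A \emph{scale} is a number $\Delta\in\{1,\frac12,\frac14,\dots\}$, and sums over $\Delta$ range over all scales. Algorithm~\ref{alg:main} usually prices a little below the posterior median. It tests each higher price with probability proportional to the revenue at stake there. The parameter $\eta$ forces occasional extra tests, in the spirit of the checking rounds of~\cite{PSTW21}.

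\begin{algorithm}[htb]
\caption{Pricing with a known prior and parameter $\eta\in[0,1]$}
\label{alg:main}
\begin{algorithmic}
\FOR{each step $t$}
\STATE Let $\Pr_t$ be the posterior given the seller's past coins and signals
\STATE Let $m_t$ be the smallest posterior median of $v_t$, and write $X_t=v_t-m_t$
\STATE $a_t(\Delta)\leftarrow\Pr_t[X_t\ge\Delta]$ for each scale $\Delta$
\STATE $\delta_t\leftarrow\min\{x\ge0:\Pr_t[X_t<-x]\le x\}$
\STATE Draw a fresh coin $(S_t,\xi_t)$ with independent components: $S_t=\Delta$ with probability $\Delta/4$ for each scale, $S_t=0$ with probability $1/2$, and $\xi_t$ is uniform on $[0,1]$
\IF{$S_t>0$ and $\xi_t\le a_t(S_t)+\eta$}
\STATE Post $m_t+S_t$
\ELSIF{$S_t=0$ and $\xi_t\cdot\Pr_t[X_t<-\delta_t/2]\le\delta_t/2$}
\STATE Post $m_t-\delta_t/2$
\ELSE
\STATE Post $m_t-\delta_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimum defining $\delta_t$ exists by right-continuity. Since $m_t$ is a median, $\delta_t\le1/2$ and $a_t(\Delta)\le1/2$.

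\begin{theorem}\label{thm:bayes}
Suppose that for each $i\in[J]$ there are $\gamma_i\in(0,1]$ and a finitely supported law $\pi_i$ on $\R^T$ with the following property. For every deterministic seller and every $M\in\{1,2,4,\dots\}$, the average $\bar v$ of $M$ independent value sequences produced by $B_i$ against that seller satisfies $\E\,c_{\pi_i}(\bar v)\le\gamma_iT$.

Then Algorithm~\ref{alg:main} with $\eta=\min(1,\sqrt{\ln J/T})$ has expected average capped loss at most $C_0(\E\,\psi(\gamma_\theta)+\eta)$, where $C_0$ is an absolute constant.
\end{theorem}

The rest of the section proves this theorem. It is trivial if $\eta=1$, so we assume $\ln J=\eta^2T$.

\paragraph{The crowd.}
Draw $\theta$ and one sequence of coins. Run copies $j=1,2,\dots$ of $B_\theta$, with seeds that are independent given $\theta$. Each copy faces its own instance of Algorithm~\ref{alg:main}. All instances use the \emph{same} coins, but each sees only its own signals. Thus each copy, viewed alone, is distributed as the real interaction. A superscript $j$ refers to copy $j$, and we omit it for copy $1$. We use four filtrations:
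\begin{align*}
\cG_t&:\ \text{the coins before step $t$, and the signals of copy $1$ before step $t$};\\
\cP_t&:\ \text{$\theta$ and the coins before step $t$};\\
\cH_t&:\ \text{$\cP_t$ and the signals of all copies before step $t$};\\
\cF_t&:\ \text{$\cP_t$ and the seeds of all copies}.
\end{align*}
We have $\cG_t,\cP_t\subseteq\cH_t\subseteq\cF_t$. All values at step $t$ are $\cF_t$-measurable, and the coin of step $t$ is independent of $\cF_t$. Put $\cA=\cF_{T+1}$.

For a power of two $M$, let $\bar v^M$ be the average of the value sequences of the first $M$ copies. Given $\cA$, draw the \emph{advice} $U^M\in\R^T$ from the law $Q$ that attains the minimum in~\eqref{eq:gibbs} for $\pi_\theta$ and $\bar v^M$. The advice takes finitely many values. Once the coins are fixed, all instances are the same deterministic seller, so the hypothesis of the theorem applies to $\bar v^M$. Since $I(U^M;\cA\mid\theta=i)\le\E[\KL(Q\|\pi_i)\mid\theta=i]$, we obtain
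\begin{equation}\label{eq:budget}
I(U^M;\cA\mid\theta=i)+\E[L(U^M,\bar v^M)\mid\theta=i]\le\gamma_iT .
\end{equation}

Let $W$ take finitely many values, and let $(\cK_t)$ be a filtration contained in $\cA$. Define $D_t(W,\cK)$ as the KL divergence of the law of $W$ given $\cK_{t+1}$ from its law given $\cK_t$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{t=1}^T\E\,D_t(W,\cK)=H(W\mid\cK_1)-H(W\mid\cK_{T+1})\le I(W;\cA).
\end{equation}
If $\theta$ is $\cK_1$-measurable, the same holds conditionally on $\theta=i$. We will detect information with the following standard inequality (compare~\cite{RV16}).

\begin{lemma}\label{lem:info}
Let $g\in[0,1]$ be determined by $W$ and $\cK_t$. Let $h$ be bounded and $\cK_{t+1}$-measurable, with $\E[h\mid\cK_t]=0$. Then for every $\sigma$-field $\cB\subseteq\cK_t$,
\[
\E[gh\mid\cB]\le\sqrt{\tfrac12\,\E[h^2\mid\cB]\ \E[D_t(W,\cK)\mid\cB]}.
\]
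\end{lemma}

\begin{proof}
Put $d=\E[g\mid\cK_{t+1}]-\E[g\mid\cK_t]$. The two terms integrate the same $[0,1]$-valued function of $W$ against its two conditional laws. So $d^2\le D_t(W,\cK)/2$ by Pinsker's inequality. Since $\E[gh\mid\cB]=\E[dh\mid\cB]$, the claim follows from Cauchy--Schwarz.
\end{proof}

We first bound the safety margins. A fall in value reveals itself through a rejection, so one copy is enough here.

\begin{lemma}\label{lem:margin}
$\sum_t\E\,\delta_t\le24\,T\,\E\gamma_\theta+8\ln J$.
\end{lemma}

\begin{proof}
Fix $t$ and condition on $\cG_t$ throughout. Write $\delta=\delta_t$ and $U=U^1$. Let $\lambda$ and $D$ be the conditional expectations of $\ell(U_t,v_t)$ and $D_t(U,\cG)$. We show that $\delta\le24\lambda+8D$, and may assume $\delta>0$.

By minimality of $\delta$, we have $\Pr_t[X_t<-\delta/2]>\delta/2$. Hence the event $F$ that the price $m_t-\delta/2$ is posted and rejected has probability exactly $\delta/4$. Let $A=\{U_t<m_t-\delta/2\}$. On $F\setminus A$ the advice exceeds $v_t$, so $\Pr_t[F\setminus A]\le\lambda$. On $A\cap\{v_t\ge m_t\}$ the advice loses at least $\delta/2$, so $\Pr_t[A]\le1/2+2\lambda/\delta$. Lemma~\ref{lem:info} with $g=\one_A$ and $h=\one_F-\delta/4$ gives
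\[
\frac\delta8-\frac{3\lambda}2\ \le\ {\Pr}_t[A\cap F]-\frac\delta4\,{\Pr}_t[A]\ \le\ \sqrt{\frac{\delta D}8}\ \le\ \frac\delta{16}+\frac D2 ,
\]
as required. Now sum over $t$, and use~\eqref{eq:chain}, \eqref{eq:budget} and $I(U;\cA)\le\ln J+I(U;\cA\mid\theta)$.
\end{proof}

Next we bound the revenue at stake in rises that the seller underestimates because she does not know $\theta$. Define
\[
a'_t(\Delta)=\Pr[X_t\ge\Delta\mid\cG_t,\theta],
\qquad
s_t(\Delta)=\Delta\,a'_t(\Delta)\,\one\{a'_t(\Delta)>\tfrac32a_t(\Delta)\}.
\]

\begin{lemma}\label{lem:index}
$\sum_t\sum_\Delta\E\,s_t(\Delta)\le72\,\eta T$.
\end{lemma}

\begin{proof}
If $J=1$, all terms vanish. Otherwise $\eta>0$. The events $\{S_t=\Delta,\ \xi_t\le\eta\}$ are disjoint for different $\Delta$, have probability $\Delta\eta/4$, and are independent of $\cF_t$. On such an event the signal is $\one\{X_t\ge\Delta\}$. Therefore
\[
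\eta^2T=\ln J\ \ge\ \sum_tI(\theta;\sigma_t\mid\cG_t,S_t,\xi_t)\ \ge\ \sum_t\sum_\Delta\frac{\Delta\eta}4\,\E\,\kl\big(a'_t(\Delta),a_t(\Delta)\big).
\]
For $x>3y/2$ we have $\kl(x,y)\ge(x-y)^2/(2x)\ge x/18$, and the claim follows.
\end{proof}

We come to the main step. Fix $t$, and write $\bE$ for expectation given $\cP_t$. For each scale put
\[
\alpha_\Delta=\bE\,\one\{X_t\ge\Delta\},
\qquad
\beta_\Delta=\bE\min(1,X_t^2/\Delta^2)\ \ge\alpha_\Delta .
\]
Call the scale $\Delta$ \emph{exposed} at step $t$ if
\begin{equation}\label{eq:exposed}
\alpha_\Delta>\gamma_\theta,
\qquad
\beta_\Delta\le8\alpha_\Delta,
\qquad
\bE\big[s_t(\Delta)+2s_t(\Delta/2)\big]\le\Delta\alpha_\Delta/8 .
\end{equation}
The middle condition says that rises of size $\Delta$ are not drowned out by other fluctuations. For an exposed scale, let $M_\Delta$ be the largest power of two with $(M_\Delta-1)\beta_\Delta\le1/4$. Then $1/8<M_\Delta\beta_\Delta\le5/4$, and so
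\begin{equation}\label{eq:size}
1/64<M_\Delta\alpha_\Delta\le5/4 .
\end{equation}
All these quantities are $\cP_t$-measurable. Finally, let
\[
Z_t^M=\bE\big[\ell(U_t^M,\bar v_t^M)+D_t(U^M,\cH)+D_t(U^M,\cF)\big].
\]
By~\eqref{eq:budget} and~\eqref{eq:chain}, every power of two $M$ satisfies
\begin{equation}\label{eq:Z}
\sum_t\E[Z_t^M\mid\theta=i]\le2\gamma_iT .
\end{equation}

\begin{lemma}\label{lem:crowd}
On the event that $\Delta$ is exposed at step $t$ and $M_\Delta=M$, we have $\Delta\alpha_\Delta\le CZ_t^M$.
\end{lemma}

\begin{proof}
Condition on $\cP_t$. Write $\alpha=\alpha_\Delta$, $\beta=\beta_\Delta$, $U=U^M$ and $Z=Z_t^M$, and drop the subscript $t$ from $X,m,a,a',s$. The past signals and the current value of a copy are now functions of its seed. So they are independent and identically distributed across copies. Consequently $X^1,\dots,X^M$ remain independent given $\cH_t$, and $\Pr[X^j\ge\Delta\mid\cH_t]=a'^{\,j}(\Delta)$.

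\emph{A simultaneous test.}
Call a copy \emph{good} if
\[
a'(\Delta)\le\tfrac32a(\Delta),\qquad a'(\Delta/2)\le\tfrac32a(\Delta/2),\qquad a(\Delta)\ge\alpha/4 .
\]
This is an $\cH_t$-measurable event. Consider the first condition that fails, and recall that $a'(\Delta)\le a'(\Delta/2)$. We see that a copy which is not good satisfies
\[
a'(\Delta)\le\frac{s(\Delta)+2s(\Delta/2)}\Delta+\frac{3\alpha}8 .
\]
Since $\bE\,a'(\Delta)=\alpha$, the last condition in~\eqref{eq:exposed} gives
\begin{equation}\label{eq:good}
\bE\big[a'(\Delta)\,\one\{\text{copy $1$ is good}\}\big]\ge\alpha/2 .
\end{equation}
Let $G=\{S_t=\Delta,\ \xi_t\le\alpha/4\}$. Given $\cF_t$, it has probability $\kappa=\Delta\alpha/16$. On $G$, every good copy $j$ is offered the price $m^j+\Delta$. Put
\[
Y^j=\one\{\text{copy $j$ is good}\}\big(\one\{X^j\ge\Delta\}-a'^{\,j}(\Delta)\big),
\qquad
h=\one_G\sum_{j=1}^MY^j .
\]
Then $h$ is $\cH_{t+1}$-measurable, $\E[h\mid\cH_t]=0$, and $\bE h^2\le\kappa M\alpha$.

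\emph{The test is correlated with the average.}
Let
\[
\rho=(M-1)\,\bE\big[(X/\Delta)\one\{|X|<\Delta\}\big],
\qquad
R=\sum_{j=2}^MX^j/\Delta-\rho .
\]
The probability that $|X^j|\ge\Delta$ for some $2\le j\le M$ is at most $(M-1)\beta\le1/4$. The sum of the truncated terms $(X^j/\Delta)\one\{|X^j|<\Delta\}$ over these $j$ has mean $\rho$ and variance at most $(M-1)\beta\le1/4$. By Chebyshev's inequality, $|R|\le1$ with probability at least $1/2$.

Let $\varphi(z)$ be $(z+1)/3$ clipped to $[0,1]$, and define
\[
g^*=\varphi\Big(\sum_{j=1}^MX^j/\Delta-\rho\Big)=\varphi(R+X/\Delta).
\]
Condition further on $\cH_t$ and $R$, and let $\tilde X$ be an independent copy of $X$. If copy $1$ is good, the conditional expectation of $g^*Y^1$ is the covariance of $g^*$ and $\one\{X\ge\Delta\}$. This covariance equals
\[
\E\Big[\big(\varphi(R+X/\Delta)-\varphi(R+\tilde X/\Delta)\big)\one\{X\ge\Delta>\tilde X\}\ \Big|\ \cH_t,R\Big].
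\]
The integrand is nonnegative. Keeping only the part where $\tilde X<\Delta/2$, we get the lower bound
\[
a'(\Delta)\,\big(1-a'(\Delta/2)\big)\,\big(\varphi(R+1)-\varphi(R+\tfrac12)\big).
\]
For a good copy the second factor is at least $1/4$, because $a(\Delta/2)\le1/2$. The third factor is nonnegative, and equals $1/6$ when $|R|\le1$. Since $R$ is independent of copy $1$ given $\cP_t$, \eqref{eq:good} yields $\bE[g^*Y^1]\ge\frac\alpha2\cdot\frac14\cdot\frac16\cdot\frac12$. The variables $g^*$ and $Y^j$ are $\cF_t$-measurable, and $g^*$ is symmetric in the copies. Hence
\begin{equation}\label{eq:signal}
\bE[g^*h]\ge\kappa M\alpha/96 .
\end{equation}

\emph{Replacing the average by the advice.}
Let
\[
g=\varphi\Big(\big(MU_t-\textstyle\sum_{j=1}^Mm^j\big)/\Delta-\rho\Big),
\qquad
w=(g-g^*)^2 .
\]
The same formula with $\bar v_t^M$ in place of $U_t$ gives $g^*$. Since $M/\Delta\ge1$, we have $w\le|g-g^*|\le(M/\Delta)\,\ell(U_t,\bar v_t^M)$. By~\eqref{eq:size} it follows that $\kappa\,\bE w\le Z$.

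An adaptive buyer can make the advice depend on the coins, so $w$ need not be independent of $G$. However, $w\in[0,1]$ is determined by $U$ and $\cF_t$. Lemma~\ref{lem:info}, applied in the filtration $\cF$ to $w$ and $\one_G-\kappa$, gives
\[
\bE[w\one_G]\le\kappa\,\bE w+\sqrt{\kappa Z/2}\le Z+\sqrt{\kappa Z/2}.
\]
Also, $g$ is determined by $U$ and $\cH_t$. Write $g^*h=gh+(g^*-g)h$. Bound the first term by Lemma~\ref{lem:info} in the filtration $\cH$, and the second by Cauchy--Schwarz. With~\eqref{eq:signal}, this gives
\[
\frac{\kappa M\alpha}{96}\le\sqrt{\kappa M\alpha}\,\Big(\sqrt{Z/2}+\sqrt{Z+\sqrt{\kappa Z/2}}\Big).
\]
Put $z=Z/\kappa$. Since $M\alpha>1/64$, we obtain $1/768\le\sqrt{z/2}+\sqrt{z+\sqrt{z/2}}$. So $z$ is at least a positive absolute constant. As $\kappa=\Delta\alpha/16$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $x_+$ and $x_-$ denote the positive and negative parts of $x\in\R$. Summing geometric series gives
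\begin{equation}\label{eq:dyadic}
\min(1,x_+)\le\sum_\Delta\Delta\one\{x\ge\Delta\},
\qquad
\sum_\Delta\min(\Delta,x^2/\Delta)\le4\min(1,|x|).
\end{equation}
Let $A_t=\sum_\Delta\Delta\,a_t(\Delta)$, and condition on $\cG_t$. The algorithm takes its first branch with probability at most $A_t/4+\eta/2$. It is rejected in one of the other two branches with probability at most $\delta_t/4+\delta_t$. A sale in those branches loses at most $\delta_t+\min(1,(X_t)_+)$, which has mean at most $\delta_t+A_t$. Therefore
\begin{equation}\label{eq:step}
\E\,\ell(p_t,v_t)\le3\,\E\delta_t+2\,\E A_t+\eta .
\end{equation}

Let $b_t=\sum_\Delta\Delta\alpha_\Delta\le2$, with $\alpha_\Delta$ taken at step $t$. Then $\E A_t=\E b_t$. We split this sum according to~\eqref{eq:exposed}.
\begin{itemize}
\item The scales that violate the first condition contribute at most $2\gamma_\theta$.
\item The scales that violate the second contribute at most $\frac18\sum_\Delta\Delta\beta_\Delta$. By~\eqref{eq:dyadic}, this is at most $\frac12\bE\min(1,|X_t|)\le\frac12b_t+\frac12\bE\min(1,(X_t)_-)$.
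\item The scales that violate the third contribute at most $24\sum_\Delta\bE\,s_t(\Delta)$.
\item Exposed scales have $M_\Delta\le2/\gamma_\theta$ by~\eqref{eq:size}. Among those with a given $M_\Delta=M$, the numbers $\alpha_\Delta$ differ by a factor of at most $80$. So together they contribute at most $160$ times as much as the largest of these scales. By Lemma~\ref{lem:crowd}, this is $O(Z_t^M)$.
\end{itemize}
Moving $b_t/2$ to the left, we get
\[
b_t\le4\gamma_\theta+\bE\min(1,(X_t)_-)+48\sum_\Delta\bE\,s_t(\Delta)+C\sum_{M\le2/\gamma_\theta}Z_t^M .
\]
The last sum is over powers of two, so it has at most $2\ln(e/\gamma_\theta)$ terms. By the definition of $\delta_t$, we have $\E\min(1,(X_t)_-)\le2\,\E\delta_t$. Take expectations and sum over $t$. Lemmas~\ref{lem:margin} and~\ref{lem:index} and inequality~\eqref{eq:Z} give
\[
\sum_t\E b_t=O\big(T\,\E\psi(\gamma_\theta)+\eta T+\ln J\big).
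\]
Since $\ln J\le\eta T$, the theorem follows from~\eqref{eq:step} and Lemma~\ref{lem:margin}.
\end{proof}

\section{Buyer's Environment is Convex, Known or Unknown}\label{sec:minimax}

We return to values and prices in $[0,1]$, and remove the prior.

\begin{lemma}\label{lem:minimax}
Let $\env_1,\dots,\env_J$ be convex environments, with $J\ge1$, and let $\zeta>0$. There is a randomized seller such that, for every $i$ and every buyer in $\env_i$, the expected average capped loss is at most $C_0(\psi(\Gamma(\env_i))+\sqrt{\ln J/T})+\zeta$.
\end{lemma}

\begin{proof}
Fix an integer $n$, and call $\{0,1/n,\dots,1\}$ the grid. Put $\gamma_i=\min(1,\Gamma(\env_i)+3/n)$. Consider the zero-sum game in which one player picks a deterministic seller with grid prices, and the other picks a pair $(i,B)$ with $B$ a buyer in $\env_i$. The first player pays the expected average capped loss minus $C_0(\psi(\gamma_i)+\sqrt{\ln J/T})+1/n$. We show that the value of this game is at most $0$. The lemma then follows by taking $n$ large.

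The first player has finitely many pure strategies, and the payoffs are bounded. By the minimax theorem, it suffices to answer each finitely supported distribution on pairs with a randomized grid seller whose expected payment is at most $0$. Fix such a distribution, and let $\theta$ be its random index. Merge the buyers with index $i$ into one mixed buyer $B_i$. It belongs to $\env_i$, by closure under mixtures.

We define a rounded buyer $B_i'$ that can face real prices. It passes each price $p$ to $B_i$ as $\hat p$, the least grid point that is at least $\min(p,1)$. Its value $v'$ is the value $v$ of $B_i$ rounded down to the grid. Then
\[
\one\{p\le v'\}=\one\{p\le1\}\,\one\{\hat p\le v\},
\qquad
\ell(\hat p,v)\le\ell(p,v')+1/n .
\]
So every seller facing $B_i'$ is simulated by a grid seller facing $B_i$, with extra loss at most $1/n$ per step. The simulation does not depend on $i$, and it is deterministic if the original seller is. It remains to check the hypothesis of Theorem~\ref{thm:bayes} for the buyers $B_i'$.

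Choose $\pi$ with $\sup_{\mu\in\env_i}\E_\mu c_\pi\le(\Gamma(\env_i)+1/n)T$. We may assume that $\pi$ is supported on $[0,1]^T$, since clipping prices to $[0,1]$ does not increase the loss. Obtain $\pi_i$ from $\pi$ by rounding each coordinate down to the grid and then subtracting $1/n$. This law has finite support.

Fix a deterministic seller and a power of two $M$. Let $\bar v'$ be the average of $M$ independent sequences produced by $B_i'$, and let $\bar v$ be the average of the underlying sequences of $B_i$. Applying the averaging property $\log_2M$ times shows that the law of $\bar v$ is in $\env_i$. Moreover $\bar v_t-1/n\le\bar v_t'\le\bar v_t$. So a price that sells at $\bar v_t$ still sells at $\bar v_t'$ after the modification, and its loss grows by at most $2/n$. Hence $c_{\pi_i}(\bar v')\le c_\pi(\bar v)+2T/n$. As $c_{\pi_i}\le T$ always, we conclude that $\E c_{\pi_i}(\bar v')\le\gamma_iT$.
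\end{proof}

\begin{theorem}\label{thm:known}
Let $\env$ be a convex environment and let $\Gamma=\Gamma(\env)$. Then $\Loss(\env)\le C\,\Gamma\ln(e/\Gamma)$. If all values lie in $[v_{\min},1]$ with $v_{\min}>0$, then also $\Loss(\env)\ge c\,v_{\min}\Gamma/\ln(e/\Gamma)$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:minimax} with $J=1$ and $\zeta\to0$. For the lower bound, let $x=\min(1,\Loss(\env)/v_{\min})$ and assume $\Gamma>0$. Theorem~\ref{thm:lower} gives $\Gamma\le3x\ln(e/x)=O(\sqrt x)$. So $\ln(e/x)=O(\ln(e/\Gamma))$, and therefore $\Gamma=O(x\ln(e/\Gamma))$.
\end{proof}

The logarithm in the lower bound is needed, up to a doubly logarithmic factor. To see this, let $v$ be a constant sequence whose level is uniform on $[1/2,1]$. For any $u\in[0,1]^T$, the loss $L(u,v)$ is at least $T/2$ times the distance from this level to a median of $u$. So $\E_ve^{-L(u,v)}=O(1/T)$, and by Jensen's inequality the set of constant sequences has $\Gamma=\Omega(\ln T/T)$. Its optimal loss, however, is $O(\ln\ln T/T)$ by~\cite{KL03}. We do not determine whether the logarithm in the upper bound is needed.

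\begin{theorem}\label{thm:unknown}
Let $\env_1,\dots,\env_J$ be convex environments, with $J\ge2$. There is a randomized seller whose expected average revenue loss, for every $i$ and every buyer in $\env_i$, is at most
\[
C\Big(\psi(\Gamma(\env_i))+\sqrt{\ln J/T}\Big).
\]
If the values in $\env_i$ lie in $[v_{\min},1]$ with $v_{\min}>0$, and $x_i=\Loss(\env_i)$, then this bound is $O\big(x_i\ln^2(e/x_i)/v_{\min}+\sqrt{\ln J/T}\big)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:minimax} with $\zeta=\sqrt{\ln J/T}$. For the second claim, Theorem~\ref{thm:lower} gives $\psi(\Gamma(\env_i))\le3\psi(\psi(x_i))/v_{\min}$. Finally, $\psi(\psi(x))\le x\ln^2(e/x)$ on $[0,1]$, because $\psi(x)\ge x$ there.
\end{proof}

As an example, take a buyer who approximately follows an unknown linear controller. For $a=(a_0,\dots,a_k)$ and $\eps>0$, define the convex set
\[
K(a,\eps)=\Big\{v\in[\tfrac12,1]^T:\ \frac1T\sum_{t>k}\Big|v_t-a_0-\sum_{s=1}^ka_sv_{t-s}\Big|\le\eps\Big\}.
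\]
A bound on the average changing rate is the special case $a=(0,1)$. No stability assumption on $a$ is made.

\begin{corollary}\label{cor:controller}
Let $k,R\ge1$ and $T\ge2$. There is a seller, depending only on $k,R,T$, with the following guarantee. For all $a\in[-R,R]^{k+1}$ and $\eps\in[1/T,1]$, her expected average revenue loss against every buyer in $K(a,\eps)$ is
\[
O\Big(x\ln^2(e/x)+\sqrt{k\ln(kRT)/T}\Big),\qquad\text{where }x=\Loss(K(a,2\eps)).
\]
\end{corollary}

\begin{proof}
List the nonempty sets $K(a',\eps')$, where $a'$ ranges over a $\frac1{4T}$-net of $[-R,R]^{k+1}$ in the $\ell_1$ norm and $\eps'\le2$ is a positive multiple of $\frac1{4T}$. The net can be chosen so that $\ln J=O(k\ln(kRT))$. Given $(a,\eps)$, take the nearest $a'$ and some $\eps'\in[\eps+\frac1{4T},\eps+\frac1{2T}]$. Then $K(a,\eps)\subseteq K(a',\eps')\subseteq K(a,2\eps)$, so $\Gamma(K(a',\eps'))\le3\psi(2x)$ by Theorem~\ref{thm:lower}. Now apply Theorem~\ref{thm:unknown}.
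\end{proof}

The motion may also come from item features that are scheduled ahead of time. In that case convexity gives the kind of covering-number bound that fails for general classes~\cite{LPS21}.

\begin{corollary}\label{cor:features}
Let $\mathcal V$ be a convex class of $[0,1]$-valued functions that is covered by $N$ balls of radius $\delta$ in the uniform norm. Suppose that $v_t=f(x_t)$ for an unknown $f\in\mathcal V$, and that the features $x_1,\dots,x_T$ are announced in advance. Then the optimal average revenue loss is $O(\psi(\delta+\ln N/T))$.
\end{corollary}

\begin{proof}
The closure $K$ of $\{(f(x_t))_t:f\in\mathcal V\}$ is convex. Use the centers of the balls, lowered by $\delta$, as the list in~\eqref{eq:list}. This gives $\Gamma(K)\le2\delta+\ln N/T$, and Theorem~\ref{thm:known} applies.
\end{proof}

\section{Buyer's Motion is Gaussian, Stationary}\label{sec:gauss}

Let $(z_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process with variance in $(0,1]$. Let $v_t=f(z_t)$, where $f:\R\to[1/2,1]$ is continuously differentiable and $0<f'\le1$. An example is $f(z)=(3+\tanh z)/4$. Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of the covariance matrix of $(z_1,\dots,z_T)$, and put
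\[
\Lambda=\min_{0\le k\le T}\bigg\{\frac kT+\Big(\frac1T\sum_{j>k}\lambda_j\Big)^{1/2}\bigg\}\ \in(0,1].
\]

\begin{theorem}\label{thm:gauss}
A seller who knows $f$ and the law of $z$ can achieve expected average revenue loss $O(\Lambda\ln^2(e/\Lambda))$. Every seller has expected average revenue loss at least $c_f\Lambda/\ln^2(e/\Lambda)$, where $c_f>0$ depends only on $f$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
The seller runs Algorithm~\ref{alg:main} against the sequence $z$, with $J=1$, and posts $f(p_t)$ in place of $p_t$. The signals are unchanged, and $\ell_R(f(p),f(z))\le\ell(p,z)$. By Theorem~\ref{thm:bayes}, it suffices to find one finitely supported $\pi$ with $\E c_\pi(\bar z)=O(T\psi(\Lambda))$ for every $M$. Here the average $\bar z$ of $M$ copies is distributed as $z/\sqrt M$.

Let $k$ attain the minimum in $\Lambda$. Write $\bar z=y+r$, where $y$ is the projection onto the span of the top $k$ eigenvectors. Let $d_t$ be the standard deviation of $r_t$ when $M=1$, so that $\frac1T\sum_td_t\le\Lambda$. In that span, take a net of accuracy $\Lambda^2\sqrt T$ for the Euclidean ball of radius $\sqrt T/\Lambda$, with at most $(3/\Lambda^3)^k$ points. Put $\tau=\sqrt{2\ln(1/\Lambda)}$. Let $\pi$ be uniform on the sequences $u_t=y'_t-\Lambda-\tau d_t$, where $y'$ ranges over the net.

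Since $\E\|y\|^2\le T$, the vector $y$ lies outside the ball with probability at most $\Lambda^2$. Otherwise the nearest $y'$ satisfies $|y_t-y'_t|\le\Lambda$ at all but $\Lambda^2T$ steps. Wherever this inequality holds,
\[
\ell(u_t,\bar z_t)\le\one\{r_t<-\tau d_t\}+2\Lambda+|r_t|+\tau d_t .
\]
The right side has expectation at most $3\Lambda+(1+\tau)d_t$. By~\eqref{eq:list} and $k/T\le\Lambda$,
\[
\E c_\pi(\bar z)/T\le\Lambda\ln(3/\Lambda^3)+2\Lambda^2+(4+\tau)\Lambda=O(\psi(\Lambda)).
\]

\emph{Lower bound.}
Suppose that some seller has expected average revenue loss at most $x/2$, and hence capped loss at most $x$. By fixing her seed we may take her to be deterministic. We may also assume $0<x<1/40$. We show that $\Lambda=O_f(x\ln^2(e/x))$. This implies the claim, as in the proof of Theorem~\ref{thm:known}.

The expected fraction of rejections is at most $x$, so the signal sequence $\sigma$ has entropy at most $T\psi(x)$. Call a step \emph{accurate} if $\E\ell(p_t,v_t)\le2x$. At least $T/2$ steps are accurate. At an accurate step, each of the events $|p_t-v_t|\le40x$ and $|z_t|\le2$ has probability at least $0.95$. Clip $p_t$ to $[f(-2),f(2)]$ and apply $f^{-1}$. This gives a function $\hat z_t$ of $\sigma$ such that
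\[
\Pr[|\hat z_t-z_t|\le w]\ge0.9,\qquad\text{where }w=40x\big/\min_{[-2,2]}f' .
\]

Scan the accurate steps in order. Select $t$ if the $L^2$ distance from $z_t$ to the span of the previously selected variables exceeds $8w$. Given those variables, a selected $z_t$ is Gaussian with standard deviation above $8w$. So it falls in any fixed interval of length $2w$ with probability at most $0.1$. By the data processing inequality, its conditional mutual information with $\sigma$ is at least $\kl(0.9,0.1)>1$. By the chain rule, the set $\mathcal S$ of selected steps has $|\mathcal S|\le H(\sigma)\le T\psi(x)$.

For every accurate $t$, the variable $z_t$ is within $8w$ of the span of $\{z_i:i\in\mathcal S\}$. By stationarity, $z_{t+s}$ is within $8w$ of the span of $\{z_{i+s}:i\in\mathcal S\}$. We say that the shift $s$ \emph{covers} $t+s$. A uniformly random integer shift with $|s|<T$ covers any given step of $[T]$ with probability at least $1/4$. So some $n=\lceil8\ln(1/x)\rceil$ shifts cover all but $x^2T$ steps. The corresponding variables span a subspace $V$ of dimension $k\le nT\psi(x)$. By the Eckart--Young theorem,
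\[
\sum_{j>k}\lambda_j\le\sum_{t=1}^T\operatorname{dist}(z_t,V)^2\le T(64w^2+x^2).
\]
Hence $\Lambda\le n\psi(x)+8w+x$, which also holds trivially if $k>T$. This is the required bound.
\end{proof}

If the process has a bounded spectral density $S$ on $[-\frac12,\frac12]$, then Szeg\H{o}'s theorem~\cite{GS58} says that the empirical law of the eigenvalues converges to the law of $S(\omega)$ for uniform $\omega$. So as $T\to\infty$,
\[
\Lambda\ \longrightarrow\ \inf_A\bigg\{|A|+\Big(\int_{\omega\notin A}S(\omega)\,d\omega\Big)^{1/2}\bigg\},
\]
where $A$ ranges over measurable sets of frequencies. The mean-reverting walk $z_{t+1}=(1-\eps^2)z_t+\eps g_t$, with independent standard normal $g_t$ and $\eps\le1/2$, has $S(\omega)=\Theta(\eps^2/(\eps^4+\omega^2))$, and the limit is $\Theta(\eps^{2/3})$. For a process of unit variance whose spectrum is flat on a set of measure $W$, the limit is $W$, wherever that set lies. Such a value can swing by a constant at most steps and still be cheap to price against.

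\appendix

\section{Comparison to Features Revealed Online}\label{app:features}

The proof of Lemma~\ref{lem:crowd} needs all members of the crowd to be asked about the same item at the same time. This is automatic for a moving target. It fails when the features arrive online and may depend on the hidden valuation. We show that Corollary~\ref{cor:features} is then false.

\begin{theorem}\label{thm:online}
For infinitely many $T$ there is a convex class $\mathcal V$ of $[1/2,1]$-valued functions with the following two properties. It is covered by $N$ uniform balls of radius $\delta$, where $\delta+\ln N/T=O(T^{-3/7}\ln^2T)$. If an adversary chooses $f\in\mathcal V$ and the features, and $x_t$ is revealed only at step $t$, then every seller has worst-case expected average revenue loss $\Omega(T^{-5/14})$.
\end{theorem}

\begin{proof}
For an integer $q\ge2$, put $\delta=q^{-6}$, $\nu=q^{-2}$, $k=q^4$, $n=q^5$ and $T=kn^2=q^{14}$. Choose unit vectors $w_1,\dots,w_n\in\R^d$ with $|\langle w_j,w_{j'}\rangle|\le\nu$ for $j\ne j'$. Normalized random sign vectors show that $d=O(\nu^{-2}\ln n)$ suffices. Let $A(j,j')=\one\{j=j'\}-\langle w_j,w_{j'}\rangle$, so that $|A|\le\nu$.

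A feature is a pair $(y,j)$ with $y\in[n]^{h-1}$ for some $h\in[k]$, and $j\in[n]$. For a string $s\in[n]^k$, define
\[
g_s(y,j)=\langle w_j,w_{s_h}\rangle+\one\{y\text{ is a prefix of }s\}\,A(j,s_h)\ \in[-1,1].
\]
Let $\mathcal V$ be the convex hull of the functions $(3+g_s)/4$.

\emph{The loss.}
Draw $s$ uniformly. In group $h=1,\dots,k$, present the feature $(s_1\cdots s_{h-1},j)$ for a block of $n$ steps, for each $j=1,\dots,n$ in turn. The value is $1$ in block $s_h$ and $3/4$ in the other blocks. The features up to the end of group $h$ reveal nothing about $s_h$. The argument of Theorem~\ref{thm:nonconvex} therefore gives average loss at least $1/(16n)=\Omega(T^{-5/14})$.

\emph{The cover.}
We describe $\E_{s\sim P}\,g_s$ to accuracy $2\delta$, for an arbitrary law $P$. For the first term of $g_s$, it suffices to give the $k$ vectors $\E w_{s_h}$ to accuracy $\delta$. This takes $kd\ln(3/\delta)$ nats.

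For the second term, call a string \emph{heavy} if it is a prefix of $s$ with probability at least $\delta/\nu$. The heavy strings form a tree with at most $(k+1)\nu/\delta$ nodes. If $y$ is not heavy, the mean of the second term is at most $\delta$ in absolute value, and we replace it by $0$. For heavy $y$ we use Maurey's sampling argument~\cite{Pis81}. By Hoeffding's inequality and a union bound, some $O((\nu/\delta)^2\ln q)$ samples from $P$ estimate that mean to within $\delta$ for all heavy $y$ and all $j$. These estimates depend on a sample only through its longest heavy prefix and the following letter, if any. So each node of the tree and each sample takes $O(\ln q)$ nats.

In total, $\ln N=O\big((k/\nu^2+k\nu/\delta+\nu^2/\delta^2)\ln^2q\big)=O(q^8\ln^2q)$. Hence $\delta+\ln N/T=O(q^{-6}\ln^2q)=O(T^{-3/7}\ln^2T)$.
\end{proof}

\end{document}
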